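\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}

\title{Provably Safe Control from Disturbance Samples\\ without Recursive Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

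\begin{abstract}
We study how to keep a known dynamical system safe when its disturbance distribution is seen only through $N$ samples. Closed-loop guarantees for scenario-based control either assume that the sampled problem remains feasible at every step or secure this through extra structure. We assume only that some controller is safe from the initial state, so the system may contain unknown dead ends. We give a one-pass algorithm SURF, whose filter never blocks a truly safe action. With $S$ states and $A$ actions, every controller that obeys the filter fails within $H$ steps with probability at most $H(2+\ln(SA))/(N+1)$, for all $H$ at once. A lower bound shows that this is optimal, including the leading constant. For Lipschitz systems with a safety margin $\gamma$, and for stabilizable linear systems with a tolerance $\gamma$, the factor $\ln(SA)$ becomes linear in the dimension and logarithmic in $1/\gamma$. Finally, when the samples are collected online, SURF incurs at most $(3+\ln(SA))\ln(T+1)$ expected failures in $T$ steps, and the leading constant is again optimal.
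\end{abstract}

\section{Introduction}

In many control problems the dynamics are well understood, while the disturbances, such as wind, demand or inflow, are known only from records. The scenario approach handles this by requiring safety for every recorded disturbance. For a single convex decision with $d$ variables, $N$ records leave a violation probability of at most $d/(N+1)$, whatever their distribution \citep{calafiore2005}.

\citet{schildbach2014} extend this $1/N$ rate to closed-loop control, assuming that the sampled problem has a solution at every step. This property, called \emph{recursive feasibility}, excludes the main danger in a dynamic problem. A vehicle may be on the road and already too fast for the next bend. Which states are such dead ends depends on the unknown support of the disturbance. The existing remedies need a known support, a parametric distribution, or a prescribed form of the controller (Section~\ref{sec:related}). To our knowledge, the following question has remained open.
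\begin{quote}
\emph{Suppose only that safe control is possible from the initial state. How many disturbance samples are needed to stay safe for $H$ steps with probability $1-\varepsilon$?}
\end{quote}

The question raises two challenges. First, the set of dead ends can be any of $2^S$ sets. A union bound over them requires $O(H(S+\ln A)/\varepsilon)$ samples, and $S$ is exponential in the dimension of a discretized system. Second, the same samples determine both the estimated dead ends and the actions believed to avoid them. One can break this dependence by spending a separate batch on each stage of a backward induction, but this requires $O(H^2\ln(SA)/\varepsilon)$ samples. Then $N$ samples buy only about $\sqrt N$ safe steps.

Our starting point is the method of \citet{xiong2023} for reinforcement learning (RL) without guaranteed safe actions. They treat an action as safe until one of its observed successors is found to be potentially unsafe, and propagate these findings backward. The estimated unsafe set never contains a truly safe state, and each surprise is charged to a newly discovered transition. In our problem there are far too many discoveries to count. We instead record \emph{when} each state is discovered to be unsafe, and call this time its rank. The expected loss of rank in one step is, up to an additive $1$, the total probability of elimination that the chosen action has survived. This quantity has an exponential tail, however the samples are shared among the states. Hence the rank is a safety certificate that starts at $N+1$ and drifts down by only about $\ln(SA)$ per step.

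We make four contributions.
\begin{itemize}[leftmargin=*]
\item We design the algorithm SURF, which needs only $H(2+\ln(SA))/\varepsilon$ samples. It returns a stationary filter, takes neither $H$ nor $\varepsilon$ as input, and does not depend on a minimum transition probability.
\item We answer the question above by showing that the minimax failure probability is $\Theta(\min\{1,HL/N\})$, where $L=\min\{\ln(SA),H\ln A\}$. For long horizons and small risk we also determine the leading constant.
\item We extend the guarantee to continuous systems. The bound is optimal up to a constant for Lipschitz systems and up to a logarithm for linear systems.
\item We prove an optimal $O(\ln(SA)\ln T)$ bound on the number of failures during online operation.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Scenario-based Control.}
The closest result is that of \citet{schildbach2014} described above. Later work obtains feasibility from a known bounded support \citep{lorenzen2017}, a parametric family of distributions \citep{bujarbaruah2020}, or a fixed tube controller \citep{hewing2020}. In stochastic programming the corresponding assumption is relatively complete recourse, which \citet{chen2022} remove for two-stage problems. Constraint sampling for many stages either restricts the decision rules \citep{vayanos2012} or uses a scenario tree that grows at least exponentially with the horizon \citep{maggioni2025}. \citet{wu2026a,wu2026b} certify the safety of a given system from disturbance samples. \citet{badings2023} and \citet{hamel2026} synthesize controllers and shields from confidence sets for transition probabilities. Our guarantee needs no template for the controller or the certificate, and it ensures that a good certificate is found whenever safe control is possible.

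\paragraph{Safe RL and Generative Models.}
The violation bound of \citet{xiong2023} contains a term $S^2AH^2$, which comes from counting discovered transitions. Our elimination rule is a one-pass form of their recursion. Essentially the same rule appears in \citet{castellano2023}, whose detection times depend on the smallest positive transition probability. Both works use only the current set of surviving actions, whereas we use the order of elimination. One disturbance sample also provides one transition from every state-action pair, but these transitions are arbitrarily dependent. The sharp analyses of plug-in planning \citep{agarwal2020,li2020} require independence across pairs. Variance-reduced value iteration does not, but the best bound we know for it \citep{jin2024} has a term quadratic in the horizon.

\paragraph{Techniques.}
Several ingredients are classical: the backward recursion for invariant sets \citep{bertsekas1972}, drift certificates \citep{kushner1967}, resisting for as long as possible in a lost game \citep{thompson1986}, and trusting a hypothesis that has survived many random tests \citep{angluin1988}. The new ingredient is Lemma~\ref{lem:drift}, which identifies the survived risk with the drift of the elimination time.

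\section{The Safe Control Model}

\textbf{System.}
Let $\cS$ be the set of safe states, $\bot\notin\cS$ the failure state, and $\cA$ a finite set of actions. Write $S=|\cS|$, which may be infinite, and $A=|\cA|$. At step $t=1,2,\dots$, the controller sees $s_t\in\cS$ and chooses $a_t$. A disturbance $w_t$ is then drawn from $\mu$, independently of the past, and the system moves to
\[
s_{t+1}\in F(s_t,a_t,w_t),
\]
where $F(s,a,w)$ is a nonempty finite subset of $\cS\cup\{\bot\}$. The system is \emph{single-valued} if this subset always has one element. Otherwise an opponent, who knows everything except the future disturbances, selects the successor. The opponent can represent rounding or model error. All sets and maps are assumed measurable.

\textbf{Data.}
The map $F$ and the initial state $s_1$ are known. The distribution $\mu$ and its support are unknown. The learner receives a sample $\xi=(\xi_1,\dots,\xi_N)$ of independent draws from $\mu$. A controller may use the sample, the entire history including past disturbances, and private randomness.

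\textbf{Learning Objective.}
Let $\tau=\min\{t:s_{t+1}=\bot\}$ be the failure time. The goal is to make $\PP(\tau\le H)$ small. Unless we condition on $\xi$, probabilities are over both the sample and the run. We call this problem Safe-DS, for safe control from disturbance samples.

\section{Safe Control from Disturbance Samples}

\subsection{Assumptions and Problem Features}

A set $\cC\subseteq\cS$ is \emph{invariant} if every $s\in\cC$ has an action $a$ such that $F(s,a,w)\subseteq\cC$ for $\mu$-almost every $w$. We call any such state $s$, and any such pair $(s,a)$, \emph{viable}. The remaining states of $\cS$ are dead ends.

\begin{assumption}[Safe control is possible]\label{ass:viable}
The initial state $s_1$ is viable.
\end{assumption}

For finite $\cS$, this is equivalent to the existence of a controller with $\tau=\infty$ almost surely (Lemma~\ref{lem:viable}).

The natural first attempt is to compute the largest set $\widehat\cC$ that is invariant for the empirical distribution of the sample, and to allow the actions whose sampled successors all lie in $\widehat\cC$. This set need not be even approximately invariant for $\mu$.

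\begin{proposition}\label{prop:naive}
For every $N$, there is a single-valued system with $A=2$ and $S=O(N^7)$ that satisfies Assumption~\ref{ass:viable} and has the following property. One action at $s_1$ is always allowed by the rule above, yet it leads out of $\widehat\cC$ with probability at least $1-1/N$.
\end{proposition}

Thus the sampled problem can become infeasible after one step. A guarantee must also cover what the controller does in states that the sample has already condemned.

\subsection{Algorithm SURF}

Algorithm~\ref{alg:surf} presents the \textbf{Su}rvival-\textbf{R}anked \textbf{F}ilter (SURF). It begins by trusting every pair. The $i$-th sample eliminates each pair that it sends to failure or to a previously eliminated state (Line~\ref{line:pair}). A state is eliminated together with its last action (Line~\ref{line:state}). The filter then allows the actions that survived longest, even in states that were eliminated. For finite systems the algorithm makes at most $NSA$ evaluations of $F$ and stores one integer per pair.

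\begin{algorithm}[t]
\caption{SURF}\label{alg:surf}
\begin{algorithmic}[1]
\STATE Initialize $\cZ_0=\cS\times\cA$ and $\cX_0=\cS$.
\FOR{$i=1,\dots,N$}
\STATE $\cZ_i=\{(s,a)\in\cZ_{i-1}: F(s,a,\xi_i)\subseteq\cX_{i-1}\}$.\label{line:pair}
\STATE $\cX_i=\{s:(s,a)\in\cZ_i\text{ for some }a\}$.\label{line:state}
\ENDFOR
\STATE Set the ranks $r(s,a)=|\{0\le i\le N:(s,a)\in\cZ_i\}|$, $r(s)=\max_a r(s,a)$ and $r(\bot)=0$.
\STATE \textbf{return} the allowed actions $A^{safe}(s)=\{a:r(s,a)=r(s)\}$.
\end{algorithmic}
\end{algorithm}

Call a controller \emph{filtered} if $a_t\in A^{safe}(s_t)$ for all $t\le\tau$. It is otherwise arbitrary.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:surf} has the following guarantees against every opponent.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each viable pair almost surely has rank $N+1$ and is therefore allowed.
\item Under Assumption~\ref{ass:viable}, every filtered controller satisfies, for all $H\ge1$,
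\[
\PP(\tau\le H)\le\frac{H\,(2+\ln(SA))}{N+1}.
\]
For single-valued systems, $\ln(SA)$ can be replaced by $L=\min\{\ln(SA),H\ln A\}$, even if $\cS$ is infinite.
\item Let $\cS$ be finite, with no assumption of viability. With probability at least $1-\delta$ over the sample, simultaneously for all initial states, horizons and filtered controllers,
\[
\PP(\tau\le H\mid\xi)\le\frac{H\,(1+\ln(SA/\delta))}{r(s_1)},
\qquad
\EE[\tau\mid\xi]\ge\frac{r(s_1)}{1+\ln(SA/\delta)}.
\]
\end{enumerate}
\end{theorem}

Part (a) means that any performance objective can be optimized on top of the filter without losing a truly safe option. Part (b) recovers a risk of order $1/N$ per step without recursive feasibility, so $N$ samples buy about $N/\ln(SA)$ safe steps. Part (c) is a certificate that can be read off from the data before the system is run.

The idea of the analysis is as follows. Fix a pair, and let $p_i$ be the probability that a fresh disturbance sends it out of $\cX_{i-1}$. The sample $\xi_i$ is independent of $\cX_{i-1}$, so it eliminates a surviving pair with probability exactly $p_i$. If the pair survives $k$ samples, then $p_1+\dots+p_k$ is unlikely to exceed a logarithm. The sets $\cX_i$ are the level sets of the rank, so this same sum is the expected number of levels below $k$ that the system falls in one step. Only a union bound over pairs is needed, and none over sets of states.

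Two consequences extend the scope of the theorem. The first concerns multistage robust optimization.

\begin{corollary}[Worst-case cost]\label{cor:cost}
Let $\cS$ be finite and let each step incur a known cost $c(s,a,w)\in\{0,\dots,C\}$. Suppose that some controller survives $H$ steps almost surely, and let $b^*$ be the least total cost that such a controller can guarantee almost surely. From $N$ samples one can compute a budget $\hat b$ and a controller such that $\hat b\le b^*$ almost surely and
\[
\PP\bigl(\tau\le H\text{ or the total cost exceeds }\hat b\bigr)\le\frac{H(2+\ln(S'A))}{N+1},
\qquad S'=HS(HC+1)+1.
\]
\end{corollary}

The second concerns systems that cannot withstand some rare disturbances, such as Gaussian tails. It follows the sampling-and-discarding idea of \citet{campi2011}.

\begin{corollary}[Discarding samples]\label{cor:discard}
Fix $k<N$. Theorem~\ref{thm:main}(c) holds simultaneously for all ways of deleting $k$ samples before running SURF, with $\ln(SA/\delta)$ replaced by $\ln(SA\binom Nk/\delta)$. Suppose that $s_1$ is viable for $\mu(\cdot\mid W_0)$, for some set $W_0$. Then, almost surely on the event that at most $k$ samples lie outside $W_0$, some deletion gives $r(s_1)=N-k+1$.
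\end{corollary}

\section{Lower Bounds for Safe-DS}

For a given system, consider the least value of $\PP(\tau\le H)$ that an algorithm with $N$ samples can guarantee for all $\mu$ satisfying Assumption~\ref{ass:viable}. Let $\varepsilon^*(S,A,H,N)$ be the supremum of this value over single-valued systems with at most $S$ safe states and $A$ actions. The algorithm need not be a filter, and it may keep learning during the run.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $S,H,N\ge1$ and $A\ge2$,
\[
c\min\Bigl\{1,\frac{HL}{N}\Bigr\}\le\varepsilon^*(S,A,H,N)\le4\min\Bigl\{1,\frac{HL}{N}\Bigr\},
\qquad L=\min\{\ln(SA),H\ln A\}.
\]
Moreover, if $SA\to\infty$, $H/(1+\log_AS)\to\infty$ and $H\ln(SA)/N\to0$, then
\[
\varepsilon^*(S,A,H,N)=(1+o(1))\,\frac{H\ln(SA)}{N}.
\]
\end{theorem}

In the hard instance the controller must commit to one of many regions. All but one are dead ends, and many of them look safe on the sample. The theorem also shows that the sample size grows linearly in $H$ only after $H$ exceeds $\log_A(SA)$. On an unrestricted state space, it necessarily grows as $H^2\ln A$.

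\section{Safe Control of Continuous Systems}

In this section the state must stay in $X\subseteq[-1,1]^d$, the inputs lie in $U\subseteq[-1,1]^m$, and $0<\gamma<1$. All norms are sup norms or the induced operator norms, and $B(x,\gamma)$ is a closed ball. Both results apply SURF to a finite abstraction \citep{tabuada2009}. Their sample size is linear in $d+m$, while their running time is exponential in it.

\subsection{Lipschitz Systems}

Let $x_{t+1}=f(x_t,u_t,w_t)$, where $f(\cdot,\cdot,w)$ is $\Lambda$-Lipschitz on $X\times U$ for every $w$. Failure means leaving $X$. The system has \emph{margin} $\gamma$ if there is a set $\cC$, unknown to the learner, with $B(x_1,\gamma)\subseteq\cC\subseteq X$, such that every $x\in\cC$ has an input $u\in U$ with $B(f(x,u,w),\gamma)\subseteq\cC$ almost surely.

\begin{theorem}\label{thm:lip}
Given $\gamma$ and $N$ samples, one can construct a state-feedback controller that, whenever the system has margin $\gamma$, satisfies
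\[
\PP(\tau\le H)\le\frac{H}{N+1}\Bigl(2+(d+m)\ln\frac{3(2\Lambda+1)}{\gamma}\Bigr)
\quad\text{for all }H.
\]
Conversely, let $\gamma\le1/8$, $\Lambda=1/\gamma$ and $H\ge d$. There is a system on which every algorithm has $\PP(\tau\le H)=\Omega(\min\{1,H(d+m)\ln(1/\gamma)/N\})$ for some $\mu$ with margin $\gamma$.
\end{theorem}

\subsection{Linear Systems}

For linear systems the margin can be exchanged for a numerical tolerance. Let $x_{t+1}=\Phi x_t+\Gamma u_t+w_t$, and let $K$ be any gain for which $\Phi+\Gamma K$ has spectral radius less than one. The feedback $K$ need not be safe. Define
\[
\kappa=\sum_{j\ge0}\|(\Phi+\Gamma K)^j\|,\qquad G=\kappa(1+\|\Gamma\|)(1+\|K\|).
\]
Let $\tau_\gamma$ be the first $t$ at which $u_t$ is farther than $\gamma$ from $U$ or $x_{t+1}$ is farther than $\gamma$ from $X$.

\begin{theorem}\label{thm:linear}
Suppose that some controller almost surely keeps $x_t\in X$ and $u_t\in U$ for all $t$. From $N$ samples one can construct a controller with
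\[
\PP(\tau_\gamma\le H)\le\frac{H}{N+1}\Bigl(2+(d+m)\ln\frac{4G}{\gamma}\Bigr)
\quad\text{for all }H.
\]
Conversely, for $\Phi=0$, $\Gamma=I$ and $X=U=[-1,1]^d$, every algorithm has $\PP(\tau_\gamma\le H)=\Omega(\min\{1,Hd/N\})$ for some $\mu$ satisfying the hypothesis.
\end{theorem}

The sets $X$ and $U$ need not be convex, and the safe controller in the hypothesis may be nonlinear and history dependent.

\section{Online Safe Control}

Now let $\cS$ be finite and suppose that there are no initial samples. The learner observes $w_t$ after step $t$. After each failure, the system is restarted in an arbitrary viable state, chosen without knowledge of future disturbances. Let $C(T)$ be the number of failures in $T$ steps. Online SURF sets $\xi_i=w_i$ and, at step $t$, obeys the filter built from the first $t-1$ disturbances. This takes one iteration of Algorithm~\ref{alg:surf} per step.

\begin{theorem}\label{thm:online}
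Under Assumption~\ref{ass:viable}, online SURF satisfies
\[
\EE[C(T)]\le(3+\ln(SA))\ln(T+1)\quad\text{for all }T.
\]
Conversely, let $1<M<A$ and $\ell=\ln(A/M)$. There are a single-valued system with $S=T+1$ and a restart rule such that every algorithm, for some $\mu$ under which all states are viable, has
\[
\EE[C(T)]\ge\Bigl(1-\frac1M\Bigr)\,\ell\,\ln\Bigl(1+\frac{T}{1+\ell}\Bigr).
\]
\end{theorem}

Take $M=\ln A$ and let $A\to\infty$ with $\ln T=o(\ln A)$ and $\ln\ln A=o(\ln T)$. Then both bounds equal $(1+o(1))\ln(SA)\ln T$. For comparison, charging each failure to a discovery gives a bound polynomial in $SA$, and using a separate batch for each stage gives one of order $\sqrt{T\ln(SA)}$.

\section{Conclusion}

We determined how many disturbance samples safe control requires when recursive feasibility is not assumed. The order in which optimistic elimination discovers the dead ends is itself a safety certificate, and following it is minimax optimal both offline and online. Three questions remain. We do not know whether the margin or tolerance can be removed for convex systems with continuous inputs. We do not give an implementation that is polynomial in the dimension. Beyond Corollary~\ref{cor:discard}, we do not compete with the best controller when every controller has a positive failure probability.

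\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

The sets $\cZ_i$ and $\cX_i$ decrease in $i$ and depend only on $\xi_1,\dots,\xi_i$. For $0\le i\le N$, $(s,a)\in\cS\times\cA$ and $s'\in\cS\cup\{\bot\}$,
\begin{equation}\label{eq:level}
(s,a)\in\cZ_i\iff r(s,a)>i,\qquad s'\in\cX_i\iff r(s')>i.
\end{equation}
Define the elimination probabilities and the \emph{survived risk} of a pair by
\[
p_i(s,a)=\mu\{w:F(s,a,w)\not\subseteq\cX_{i-1}\},
\qquad
D(s,a)=\sum_{i=1}^{r(s,a)-1}p_i(s,a).
\]
For a finite set $E$ of states, write $r(E)=\min_{s'\in E}r(s')$.

\begin{lemma}\label{lem:drift}
The following hold for every system and every $\mu$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every sample and every pair, $\EE_{w\sim\mu}\bigl[(r(s,a)-r(F(s,a,w)))_+\bigr]\le1+D(s,a)$.
\item For each fixed pair and each $y\ge0$, $\PP(D(s,a)>y)\le e^{-y}$.
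\item For each fixed set of at most $R$ pairs, the maximum of $D$ over the set has expectation at most $1+\ln R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=r(s,a)-1$. By Eq.~\eqref{eq:level}, $F(s,a,w)\not\subseteq\cX_{i-1}$ if and only if $r(F(s,a,w))<i$. Hence
\[
D(s,a)=\EE_{w}\sum_{i=1}^{k}\II\{r(F(s,a,w))<i\}
=\EE_{w}\bigl[(k-r(F(s,a,w)))_+\bigr].
\]
Now use $(x+1)_+\le1+x_+$.

(ii) Write $p_i=p_i(s,a)$ and put
\[
M_n=\II\{(s,a)\in\cZ_n\}\exp(p_1+\dots+p_n),\qquad M_0=1.
\]
Both $\cX_{n-1}$ and $p_n$ are determined by $\xi_1,\dots,\xi_{n-1}$. Given these samples, a pair in $\cZ_{n-1}$ stays in $\cZ_n$ with probability $1-p_n$. Thus
\[
\EE[M_n\mid\xi_1,\dots,\xi_{n-1}]=M_{n-1}(1-p_n)e^{p_n}\le M_{n-1}.
\]
Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^y$ with probability at most $e^{-y}$. The claim follows because $e^{D(s,a)}=M_{r(s,a)-1}\le\max_nM_n$.

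(iii) By (ii) and a union bound, the expectation is at most $\int_0^\infty\min\{1,Re^{-y}\}\,dy=1+\ln R$.
\end{proof}

\paragraph{Part (a).}
Fix an invariant set $\cC$. We show by induction on $i$ that every fixed pair with $s\in\cC$ and $F(s,a,w)\subseteq\cC$ for almost every $w$ lies in $\cZ_i$ almost surely. The case $i=0$ is immediate. If the claim holds for $i-1$, then each fixed state of $\cC$ lies in $\cX_{i-1}$ almost surely. Condition on $\xi_i=w$, which does not change the law of $\cX_{i-1}$. For almost every $w$, the set $F(s,a,w)$ is a fixed finite subset of $\cC$, so it lies in $\cX_{i-1}$ almost surely. Therefore $(s,a)\in\cZ_i$ almost surely. Taking $i=N$ gives rank $N+1$, the largest possible value.

\paragraph{Parts (b) and (c).}
On the event $\{\tau\le H\}$, the rank falls from $r(s_1)$ to $r(\bot)=0$. Consequently
\[
r(s_1)\,\II\{\tau\le H\}\le\sum_{t=1}^{H}\II\{\tau\ge t\}\,(r(s_t)-r(s_{t+1}))_+.
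\]
A filtered controller has $r(s_t)=r(s_t,a_t)$, and any opponent gives $r(s_{t+1})\ge r(F(s_t,a_t,w_t))$. The sample, the pair $(s_t,a_t)$ and the event $\{\tau\ge t\}$ are jointly independent of $w_t$. Lemma~\ref{lem:drift}(i) therefore yields
\begin{equation}\label{eq:key}
r(s_1)\,\PP(\tau\le H\mid\xi)\le\sum_{t=1}^{H}\EE\bigl[\II\{\tau\ge t\}(1+D(s_t,a_t))\mid\xi\bigr].
\end{equation}
For finite $\cS$, put $D_{\max}=\max_{s,a}D(s,a)$. Then
\begin{equation}\label{eq:key2}
r(s_1)\,\PP(\tau\le H\mid\xi)\le(1+D_{\max})\,\EE[\min\{\tau,H\}\mid\xi]\le H(1+D_{\max}).
\end{equation}
This holds for every sample, initial state, horizon and filtered controller.

Under Assumption~\ref{ass:viable}, part (a) gives $r(s_1)=N+1$. Taking expectations in Eq.~\eqref{eq:key2} and applying Lemma~\ref{lem:drift}(iii) proves the first bound in (b). For a single-valued system, condition on $w_1,\dots,w_{t-1}$. The pair $(s_t,a_t)$ is then determined by $a_1,\dots,a_t$. It thus lies in a set of at most $A^t$ pairs, and this set does not depend on the sample. Lemma~\ref{lem:drift}(iii) gives $\EE[\II\{\tau\ge t\}D(s_t,a_t)]\le1+t\ln A$. Substituting into the expectation of Eq.~\eqref{eq:key} proves the bound with $H\ln A$.

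For (c), Lemma~\ref{lem:drift}(ii) gives $D_{\max}\le\ln(SA/\delta)$ with probability at least $1-\delta$. The first inequality is then Eq.~\eqref{eq:key2}. The second is trivial if $\EE[\tau\mid\xi]=\infty$. Otherwise $\tau$ is almost surely finite, and we let $H\to\infty$ in the first inequality of Eq.~\eqref{eq:key2}. \qed

\subsection{Proofs of Corollaries~\ref{cor:cost} and~\ref{cor:discard}}

For Corollary~\ref{cor:cost}, use the states $(t,s,b)$ with $1\le t\le H$, $s\in\cS$ and $0\le b\le HC$, together with one absorbing safe state. There are $S'$ of them. A step increments $t$, updates $s$ and subtracts the cost from $b$. It leads to $\bot$ if the original system fails or the budget becomes negative. Otherwise step $H$ leads to the absorbing state. By Lemma~\ref{lem:viable}, the state $(1,s_1,b^*)$ is viable. Run SURF and let $\hat b$ be the least $b$ for which $(1,s_1,b)$ has rank $N+1$. Theorem~\ref{thm:main}(a) gives $\hat b\le b^*$. Eq.~\eqref{eq:key2} holds for every initial state, so it applies to the sample-dependent state $(1,s_1,\hat b)$. Take expectations and use Lemma~\ref{lem:drift}(iii).

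For Corollary~\ref{cor:discard}, each fixed deletion leaves $N-k$ independent draws from $\mu$. Apply Theorem~\ref{thm:main}(c) with confidence parameter $\delta/\binom Nk$ and take a union bound. Conditionally on all the retained draws lying in $W_0$, they are independent with law $\mu(\cdot\mid W_0)$. Part (a) then gives $r(s_1)=N-k+1$ almost surely, and there are only finitely many deletions. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For $p\in(0,1)$ and $\theta\in\{1,\dots,Q\}$, let $\mu_\theta$ be the law on $\{0,1\}^Q$ whose coordinate $\theta$ is zero and whose other coordinates are independent Bernoulli$(p)$ variables.

\begin{lemma}\label{lem:guess}
Let $\theta$ be uniform. Any randomized guess $J$ based on at most $n$ independent draws from $\mu_\theta$ satisfies $\PP(J=\theta)\le1/(Q(1-p)^n)$.
\end{lemma}

\begin{proof}
Let $\nu$ make all $Q$ coordinates independent Bernoulli$(p)$ variables. Then $\mu_\theta$ is $\nu$ conditioned on an event of probability $1-p$, so $\mu_\theta^{\otimes n}\le(1-p)^{-n}\nu^{\otimes n}$. Hence
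\[
\PP(J=\theta)\le\frac1Q\sum_{j=1}^Q(1-p)^{-n}\,\PP_\nu(J=j)\le\frac{1}{Q(1-p)^n}.\qedhere
\]
\end{proof}

The upper bounds follow from Theorem~\ref{thm:main}(b), since $L\ge\ln2$ implies $2+L\le4L$.

\paragraph{Construction.}
Put $q=\min\{\lceil S/2\rceil,A^{\lfloor H/2\rfloor}\}$ and $k=\lceil\log_Aq\rceil\le H/2$. Take the subtree spanned by $q$ leaves of the complete $A$-ary tree of depth $k$, and contract the nodes that have one child. The result has depth at most $k$ and at most $2q-1\le S$ nodes. These nodes are the safe states, and the root is $s_1$. At an internal node, each action leads deterministically to a child, and every child can be reached.

Index the coordinates of $w\in\{0,1\}^Q$ by the $Q=qA$ pairs (leaf, action). At such a pair $j$, the system fails if $w_j=1$ and otherwise stays at the leaf. Under $\mu_\theta$, moving to the pair $\theta$ and repeating it is safe forever, so Assumption~\ref{ass:viable} holds.

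\paragraph{Failure probability.}
Fix $1<M<Q$ and set
\[
n=N+H,\qquad x=\frac{\ln(Q/M)}{n},\qquad p=1-e^{-x},\qquad H'=H-k.
\]
Then $Q(1-p)^n=M$. Draw $\theta$ uniformly, and let $\varepsilon$ be the resulting value of $\PP(\tau\le H)$ for a given algorithm. At each step $k<t\le H$, a surviving controller is at a leaf and uses some pair $J_t$. Define $J_t$ arbitrarily if $\tau<t$. It is computed from at most $n$ draws, so Lemma~\ref{lem:guess} gives
\[
\PP(\tau=t)=p\,\PP(\tau\ge t,\ J_t\ne\theta)\ge p\,(1-\varepsilon-1/M).
\]
Summing over these $H'$ steps, rearranging, and using $p\ge x/(1+x)$, we obtain
\begin{equation}\label{eq:lower}
\varepsilon\ge\Bigl(1-\frac1M\Bigr)\frac{H'p}{1+H'p}
\ge\Bigl(1-\frac1M\Bigr)\frac{H'x}{1+2H'x}.
\end{equation}
Some $\theta$ attains at least this average.

\paragraph{Choice of $M$.}
We first check that $\ln Q\ge L/2$. If $q=\lceil S/2\rceil$, then $SA\le2Q\le Q^2$. Otherwise $Q\ge A^{H/2}$. Now take $M=\sqrt Q$. Then $1-1/M>1/4$ and
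\[
H'x\ge\frac{HL}{8(N+H)}\ge\frac{\ln2}{16}\min\Bigl\{1,\frac{HL}{N}\Bigr\}.
\]
Since $y/(1+2y)\ge\min\{1,y\}/3$, Eq.~\eqref{eq:lower} proves the first claim.

In the limit of the second claim, eventually $q=\lceil S/2\rceil$. Moreover $k=o(H)$ and $H=o(N)$. Taking $M=\ln Q$ gives $H'x=(1+o(1))H\ln(SA)/N\to0$. Eq.~\eqref{eq:lower} then matches Theorem~\ref{thm:main}(b). \qed

\subsection{Proof of Theorem~\ref{thm:lip}}

\paragraph{Upper bound.}
Let $\eta=\gamma/(2\Lambda+1)$ and partition $\RR^d$ into half-open cubes of side $\eta$. The cubes contained in $X$ are the safe states, and all others are identified with $\bot$. Choose a point $x_s$ in each safe cube, and choose an $\eta$-net $\{u_a\}\subseteq U$ of size at most $(3/\eta)^m$. Then $SA\le(3/\eta)^{d+m}$. Let $F(s,a,w)$ consist of the cubes that meet $B(f(x_s,u_a,w),\Lambda\eta)$.

If $x\in s$, the Lipschitz property puts the cube of $f(x,u_a,w)$ in $F(s,a,w)$. So the cubes visited by the real system form a run of the finite system against an admissible opponent, and the real system does not fail before the finite one.

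Let $s\subseteq\cC$ be a cube. Take the input $u$ that the margin provides for $x_s$, and take $u_a$ within $\eta$ of $u$. Every point of every cube in $F(s,a,w)$ is within $\eta+2\Lambda\eta=\gamma$ of $f(x_s,u,w)$. These cubes are therefore almost surely contained in $\cC$. Thus the cubes contained in $\cC$ form an invariant set, which includes the cube of $x_1$. Theorem~\ref{thm:main}(b) applies.

\paragraph{Lower bound.}
Take $n\ge1/(4\gamma)$ points of $[-1+\gamma,1-\gamma]$ with spacing $4\gamma$. Embed the system from the proof of Theorem~\ref{thm:lower}, with $S=n^d-1$ and $A=n^m$, by assigning distinct points of the product grids to its states (including $\bot$) and to its actions. Let $U$ be the action grid, and let $X$ be the union of the $\gamma$-balls around the safe states. On the ball around $s$, let $f(\cdot,u_a,w)$ equal the point assigned to the successor of $(s,a,w)$.

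Distinct balls, and distinct inputs, are at least $2\gamma$ apart. Values of $f$ are at most $2$ apart, so $f$ is $(1/\gamma)$-Lipschitz. The union of the balls around the viable states witnesses margin $\gamma$. Starting from the point assigned to $s_1$, the two control problems coincide. Since $H\ge d$ and $\gamma\le1/8$, we have $L\ge\frac12(d+m)\ln n\ge\frac16(d+m)\ln(1/\gamma)$. Theorem~\ref{thm:lower} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

\paragraph{Upper bound.}
We absorb rounding errors in a tube, as in \citet{mayne2005}. Let $\eta=\gamma/G$, and let $[\cdot]$ round each coordinate to a nearest multiple of $\eta$. Define a virtual system by
\[
z_1=[x_1],\qquad z_{t+1}=[\Phi z_t+\Gamma v_t+w_t].
\]
Its safe states are the lattice points within $\gamma/2$ of $X$, and its actions are the lattice points within $\gamma/2$ of $U$. Each coordinate takes at most $(2+\gamma)/\eta+1\le4G/\gamma$ values, so $SA\le(4G/\gamma)^{d+m}$.

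We claim that $z_1$ is viable. Let $(x_t^*,u_t^*)$ be the trajectory of the safe controller under the same disturbances. Put $e_t=z_t-x_t^*$ and play $v_t=[u_t^*+Ke_t]$. Then
\[
e_{t+1}=(\Phi+\Gamma K)e_t+\rho_t,\qquad
\|e_1\|,\ \|\rho_t\|\le(1+\|\Gamma\|)\eta/2.
\]
Hence $\|e_t\|\le\kappa(1+\|\Gamma\|)\eta/2\le\gamma/2$ and $\|v_t-u_t^*\|\le\|K\|\|e_t\|+\eta/2\le\gamma/2$. This virtual controller uses legal actions and almost surely never fails. The claim follows from Lemma~\ref{lem:viable}.

Run SURF on the virtual system and choose $v_t\in A^{safe}(z_t)$. Apply $u_t=v_t+K(x_t-z_t)$ to the real system, and update $z_t$ using $w_t=x_{t+1}-\Phi x_t-\Gamma u_t$. The difference $x_t-z_t$ obeys the same stable recursion, with initial value and perturbations of norm at most $\eta/2$. Thus $\|x_t-z_t\|\le\kappa\eta/2\le\gamma/2$ and $\|u_t-v_t\|\le\|K\|\kappa\eta/2\le\gamma/2$. It follows that $\tau_\gamma$ is at least the virtual failure time, and Theorem~\ref{thm:main}(b) applies.

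\paragraph{Lower bound.}
Let $x_1=0$ and draw $\sigma$ uniformly from $\{-1,1\}^d$. Let the disturbance have coordinates $2\sigma_ib_i$, where the $b_i$ are independent Bernoulli$(p)$ variables and $p=1/(N+H)$. The constant input $-\sigma$ is safe.

A given coordinate is zero throughout the sample and nonzero at some point of the first $H$ steps with probability
\[
\pi=(1-p)^N\bigl(1-(1-p)^H\bigr)\ge\frac{H}{2e(N+H)}.
\]
These events are independent across coordinates. Condition on all the Bernoulli variables, and suppose that some coordinate $i$ is nonzero for the first time at step $t\le H$. The input $u_t$ is then independent of $\sigma_i$. With probability at least $1/2$ we have $u_{t,i}\sigma_i\ge0$, and in that case $|x_{t+1,i}|\ge2>1+\gamma$. Therefore
\[
\PP(\tau_\gamma\le H)\ge\tfrac12\bigl(1-(1-\pi)^d\bigr)=\Omega(\min\{1,Hd/N\}).
\]
Some $\sigma$ attains at least this average. \qed

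\subsection{Proof of Theorem~\ref{thm:online}}

\paragraph{Upper bound.}
Let $r_n(s)=\sum_{i=0}^n\II\{s\in\cX_i\}$ be the rank after $n$ samples, so that $r_n\ge r_{n-1}$. Let $s_t'$ be the successor at step $t$, before any restart. The disturbance $w_t$ is independent of $r_{t-1}$ and $(s_t,a_t)$. Applying parts (i) and (iii) of Lemma~\ref{lem:drift} with $N=t-1$ and the set of all pairs gives
\[
\EE[r_{t-1}(s_t)-r_{t-1}(s_t')]\le2+\ln(SA).
\]
Define the deficits $g_t=t-r_{t-1}(s_t)\ge0$ and $g_t'=t+1-r_t(s_t')$. Then $g_1=0$ and $\EE[g_t'-g_t]\le3+\ln(SA)$.

Without a failure at step $t$, we have $g_{t+1}=g_t'$. With a failure, $g_t'=t+1$, and $g_{t+1}=0$ by Theorem~\ref{thm:main}(a), because the restart state is viable. In both cases,
\[
\II\{s_t'=\bot\}=\frac{g_t'-g_{t+1}}{t+1}
\le\frac{g_t'-g_t}{t+1}+\frac{g_t}{t}-\frac{g_{t+1}}{t+1}.
\]
Summing over $t$ and taking expectations,
\[
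\EE[C(T)]\le(3+\ln(SA))\sum_{t=1}^T\frac1{t+1}\le(3+\ln(SA))\ln(T+1).
\]

\paragraph{Lower bound.}
Use the states $1,\dots,T+1$, where $s_1=1$ and the last state is absorbing. A disturbance consists of $T$ independent blocks of $A$ bits. Block $t$ has the law $\mu_{\theta_t}$ of Lemma~\ref{lem:guess}, with $Q=A$ and parameter $p_t=1-e^{-\ell/t}$. The indices $\theta_t$ are independent and uniform. Action $a$ in state $t$ fails if bit $a$ of block $t$ is one, and otherwise leads to $t+1$. A failure is followed by a restart at $t+1$. Every state is viable.

The other blocks are independent of $\theta_t$ and of block $t$, so they count as private randomness in Lemma~\ref{lem:guess}. Hence $\PP(a_t=\theta_t)\le1/(A(1-p_t)^t)=1/M$. Since $p_t\ge\ell/(t+\ell)$,
\[
\EE[C(T)]\ge\Bigl(1-\frac1M\Bigr)\sum_{t=1}^T\frac{\ell}{t+\ell}
\ge\Bigl(1-\frac1M\Bigr)\ell\ln\Bigl(1+\frac{T}{1+\ell}\Bigr).
\]
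Some choice of $\theta_1,\dots,\theta_T$ attains at least this average. \qed

\subsection{Proof of Proposition~\ref{prop:naive}}

Let $\mu$ be uniform on $\{1,\dots,M\}$, where $M=N^3$. The safe states are $s_1$ and the triples $(j,y,c)$ with $1\le j\le N$, $0\le y\le M$ and $1\le c\le M$. At $s_1$, the first action stays at $s_1$, so this state is viable. The second action leads to $(N,0,w)$. From $(j,y,c)$, both actions lead to $(j-1,w,c)$ if $w>y$ and $w\ne c$, and otherwise leave the state unchanged. Triples with $j=0$ are identified with $\bot$.

Using only sampled disturbances, $\bot$ can be reached from $(N,0,c)$ if and only if the sample contains $N$ distinct values other than $c$. This never happens when $c$ belongs to the sample. So all sampled successors of the second action lie in $\widehat\cC$, and the action is allowed. If $\xi_1,\dots,\xi_N,w_1$ are distinct, however, then $(N,0,w_1)\notin\widehat\cC$. They are distinct with probability at least $1-\binom{N+1}{2}/M\ge1-1/N$. \qed

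\section{Detailed Analysis of Assumption~\ref{ass:viable}}

The following lemma is the stationary form of the characterization by potentially unsafe states in \citet{xiong2023}.

\begin{lemma}\label{lem:viable}
Let $\cS$ be finite. A state is viable if and only if some controller started there has $\tau=\infty$ almost surely against every opponent.
\end{lemma}

\begin{proof}
From a viable state, playing the actions that witness invariance is almost surely safe forever. For the converse, set $\cU_0=\{\bot\}$ and
\[
\cU_{j+1}=\cU_j\cup\bigl\{s\in\cS:\mu\{w:F(s,a,w)\cap\cU_j\ne\emptyset\}>0\text{ for every }a\bigr\}.
\]
This sequence stabilizes at a set $\cU_\infty$, and $\cS\setminus\cU_\infty$ is invariant. A state that is not viable therefore lies in some $\cU_j$. Let the opponent always choose a successor that enters the sequence earliest. By induction on $j$, every controller started in $\cU_j$ fails within $j$ steps with positive probability.
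\end{proof}

\end{document}
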